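# Deciding Whether the Price of Causality Equals One Is coNEXP-Complete for Three Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the difficulty of computing the price of causality (PoC), the factor by which procurement cost rises when a demand signal is revealed one sample at a time. Li, Shetty, Poolla and Varaiya computed it exactly, by linear programming, for a special family of battery problems. We show that their result cannot extend to general demand polytopes. Fix three lossless, half-charged batteries with unit rates, capacities 3, 5, 7 and prices 7, 10, 11. The only input is the vertex list of the demand set, over a horizon of any length. Deciding whether PoC = 1 is then coNEXP-complete, even when the demand set is a simplex. Unconditionally, no polynomial-time algorithm solves this problem, and the causal cost need not be the value of any polynomial-size linear program. These results hold for an open set of battery parameters and prices. Two upper bounds delimit them. For two batteries the problem is in coNP, and for any fixed fleet the causal cost can be approximated to any fixed accuracy in polynomial time.

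## I. Introduction

A grid operator buys storage before it knows the imbalance that the storage must absorb. In real time, it divides each sample of the imbalance among its batteries without seeing the next one. A fleet that is adequate in hindsight may therefore fail in operation. Li, Shetty, Poolla and Varaiya [1] measure this effect by the price of causality $J^{**}/J^*$. Here $J^*$ is the least procurement cost with an oracle, and $J^{**}$ is the least cost under causal dispatch.

Can this ratio be computed? When the demand set is given by its vertices, [1] obtains $J^*$ from one linear program and an upper bound on $J^{**}$ from another. Its Theorem 3 gives $J^{**}$ exactly for short-duration battery fleets over long horizons, when the demand set is the Minkowski sum of the unit batteries. Lower bounds on the ratio are left for future work.

One might expect an exact method whenever the fleet is small. Three batteries with known total energy have only two free state variables, and all decisions are continuous and linearly constrained. We show that this is already enough to simulate nondeterministic exponential time.

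### A. Our Contribution

All results concern lossless, half-charged batteries and a demand polytope given by its vertices. The horizon is part of the input.

- For each fixed three-battery fleet in an explicit open family, deciding whether PoC = 1 is coNEXP-complete. This holds even for simplices.
- For the same fleets, $J^{**}$ can need exponentially many digits. Approximating it to an accuracy specified in binary is PSPACE-hard.
- Three is the least number of batteries for which coNEXP-hardness is possible. For two, the problem is in coNP.
- For any fleet, we give linear programming lower bounds that converge to $J^{**}$ at a rate independent of the horizon.

The hard instances have PoC close to 1. Our lower bounds concern the effort needed to compute the ratio, not its size.

### B. Related Work

Adjustable robust linear optimization is NP-hard already with two stages [2], and [3] gives a recent classification. With two stages and a simplex as uncertainty set, affine policies are optimal [4]. With an unbounded number of stages, PSPACE-hardness is known for robust problems with discrete decisions [5], [6] and for quantified linear implications [7]. Those reductions are free to design the decision maker's constraints. Here the constraints are three fixed, time-invariant batteries, and the whole instance must be carried by one scalar signal. We know of no published hardness result for a fixed battery fleet.

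A second strand concerns storage dispatch. Fleets that only discharge have a causal policy that covers every feasible request [8]. This fails under availability windows [9]. Sufficient conditions for realizing a two-way schedule on a heterogeneous fleet appear in [10].

Our proofs borrow several ideas. Proposition 1 combines games against nature [11], Savitch's bisection [12], and the simulation of Turing machines by piecewise affine maps [13], [14]. Storing exponentially many bits in real numbers goes back to Fischer and Rabin [15]. Theorem 5 blends window policies in the manner of averaging fixed horizon control [16]. The main new steps are Propositions 2 and 3, which make a simplex and three batteries carry out such a computation.

Section II formulates the problem, and Section III states the lower bounds. Section IV gives the construction. Section V presents the upper bounds, and Section VI concludes.

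### C. Notation

We write $[n]=\{1,\dots,n\}$ and $a^+=\max(a,0)$. The norm $\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is the all-ones vector. All data are rational and written in binary. Symbols introduced in an appendix are local to it.

## II. Optimal Resource Procurement

### A. Problem Setup

There are $N$ battery types and $T$ periods. A unit of type $i$ has rate $r_i>0$, capacity $2H_i>0$ and price $\pi_i>0$. It starts half charged, so its feasible set is
$$S_i=\{s\in\mathbb R^T:\ |s^t|\le r_i,\ |s^1+\dots+s^t|\le H_i,\ \forall t\in[T]\}.$$
We call the partial sum the *state* of the battery, and put $\tau_i=H_i/r_i$.

The demand set $E\ne\{0\}$ is the convex hull of a list of points in $\mathbb R^T$. A mix $\alpha\ge0$ *covers* $E$ if there are maps $\phi_i:E\to\alpha_iS_i$ with $\sum_i\phi_i(e)=e$. It covers $E$ *causally* if each $\phi_i^t(e)$ can be chosen to depend only on $e^1,\dots,e^t$.

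The least costs $\pi\cdot\alpha$ in the two cases are $J^*$ and $J^{**}$, and $\mathrm{PoC}=J^{**}/J^*$. The value $J^*$ is given by a polynomial-size linear program [1, Theorem 1]. The minimum defining $J^{**}$ is attained (Appendix D).

### B. Separated Fleets

Let $u(t)$ be the vector with entries $u_i(t)=\min(H_i,tr_i)$. It lists the energy that each unit battery can absorb in $t$ periods.

**Definition 1.** A fleet of three batteries is *separated* if there are integers $p_1,p_2$ with
$$1<\tau_1<p_1<\tau_2<p_2<\tau_3,$$
and $\pi$ is a combination of $u(1),u(p_1),u(p_2)$ with positive coefficients.

These three vectors are linearly independent. Indeed, dividing entry $i$ by $r_i$ turns them into $(1,1,1)$, $(\tau_1,p_1,p_1)$ and $(\tau_1,\tau_2,p_2)$, whose determinant is $(p_1-\tau_1)(p_2-\tau_2)$. Separated fleets therefore form an open set of parameters $(r,H,\pi)$.

As an example, take unit rates and capacities $3,5,7$. Then $p_1=2$ and $p_2=3$, and we may take $\pi=u(1)+2u(2)+2u(3)=(7,10,11)$.

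## III. The Complexity of Causality

In this section a separated fleet is fixed, and the input is $E$. A simplex is the convex hull of affinely independent points. It need not be full-dimensional.

**Theorem 1.** *Deciding whether $\mathrm{PoC}=1$ is coNEXP-complete under polynomial-time reductions, even when $E$ is a simplex.*

By the time hierarchy theorems [17], this problem is in neither P nor coNP. The next result limits exact formulations, however they are found.

**Theorem 2.** *For each $n\ge1$ there is a simplex $E$, of encoding length polynomial in $n$, with*
$$1<\mathrm{PoC}\le1+2^{-2^n}.$$
*Every rational linear program whose optimal value is the corresponding $J^{**}$ has encoding length $2^{\Omega(n)}$.*

Hardness persists at much lower accuracy.

**Theorem 3.** *Given a simplex $E$ and a number $\eta>0$ in binary, it is PSPACE-hard to distinguish $\mathrm{PoC}=1$ from $\mathrm{PoC}\ge1+\eta$. Moreover, unless SAT has a quasi-polynomial algorithm, $J^{**}$ cannot be approximated within a factor $1+\eta$ in time polynomial in the input length and $1/\eta$.*

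The three theorems follow from one construction. They are proved in Section IV-D.

## IV. The Construction

### A. Max-Average Programs

**Definition 2.** A *max-average program* has variables $\xi_1,\dots,\xi_d$, of which $n$ are marked as *coins*, and a payoff
$$V_d(\xi)=\max_{q\in[Q]}\ \min_l\ \ell_{ql}(\xi).$$
Each $\ell_{ql}$ is affine. The absolute values of its coefficients, including the constant, sum to at most 1. Going backward, define
$$V_{j-1}(\cdot)=\begin{cases}\frac12V_j(\cdot,0)+\frac12V_j(\cdot,1),&\xi_j\text{ is a coin},\\[2pt] \max_{\xi_j\in[0,1]}V_j(\cdot,\xi_j),&\text{otherwise}.\end{cases}$$
The *value* is $V=V_0$. The *size* $M$ is $d$ plus the number of affine functions.

Thus $V$ is the best expected payoff of a player who sets each unmarked variable after seeing the earlier coins. On the unit cube, every $V_j$ is 1-Lipschitz and satisfies $|V_j|\le1$.

**Proposition 1.** *The following programs can be built in polynomial time.*

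(i) *Fix a nondeterministic Turing machine. Given a word and an integer $n\ge1$ in unary, there is a program with $0<V\le2^{-2^n}$ if the machine accepts the word within $2^n$ steps, and $V\le0$ otherwise.*

(ii) *Given a quantified Boolean formula in prenex conjunctive normal form, there is a program with $V\ge2^{-2n-3}$ if the formula is true, and $V\le0$ otherwise. Its number of coins $n$ is the number of universal variables plus $\lceil\log_2(\text{number of clauses})\rceil$.*

The proof is in Appendix A.

### B. Two-Account Games

**Definition 3.** A *two-account game* has initial balances $y^0\in\mathbb R^2$, a polytope $P\subset\mathbb R^m$ given as the convex hull of listed points, and $m$ rounds. Round $k$ has a prescribed type, an account $i_k\in\{1,2\}$ and a sign $\sigma_k=\pm1$.

An unknown $\omega\in P$ is revealed one entry per round. Knowing only $\omega_1,\dots,\omega_{k-1}$, the operator chooses $y^k$ subject to the constraint for the type of the round:
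$$\text{pool: } y_1^k+y_2^k\le y_1^{k-1}+y_2^{k-1},\qquad\text{trim: } y^k\le y^{k-1}.\tag{1}$$
It must then pass the test
$$\sigma_k\,(y^k_{i_k}-\omega_k)\le0.\tag{2}$$

A strategy has *error* $\gamma\ge0$ if, for all $\omega\in P$, it violates no inequality in (1) or (2) by more than $\gamma$. It is *regular* if it satisfies (1) exactly and keeps $\|y^k\|\le1$. The same terms apply to a single play.

These games can average, although they involve no chance. Suppose the operator pools its funds, and a bit is then revealed that decides which account is emptied. If the two outcomes require amounts $R(0)$ and $R(1)$, the operator needs $R(0)+R(1)$ beforehand. An oracle needs only the larger amount.

The remaining difficulty is that the constraints of a program describe a polytope with exponentially many vertices. We realize it as a slice of a polytope with few vertices. One extra vertex makes the operator's budget tightest on that slice.

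**Proposition 2.** *From a program with size $M$, $n$ coins and value $V$, one can build in polynomial time a game with $m=O(M)$, $y^0=0$ and $P\subseteq[-1,1]^m$, such that:*

(a) *each listed point of $P$, if known in advance, has a regular play with error 0;*

(b) *some regular strategy has error $V^+$;*

(c) *if a strategy has error $\gamma$, then $V\le(18M)^{n+3}\gamma$.*

The proof is in Appendix B.

### C. Three Batteries Play the Game

A signal that alternates between full discharge and full charge leaves the operator no choice. Small reductions of its amplitude restore enough freedom to pool and trim. Batteries 1 and 3 hold the accounts, and battery 2 takes the remainder. Each test is enforced by the threat of a sustained request.

**Proposition 3.** *Fix a separated fleet. Consider a game with $y^0=0$ and $P\subseteq[-1,1]^m$ that satisfies (a). One can build in polynomial time a simplex $E$ with $J^*=\pi\cdot\mathbf 1$, such that:*

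(i) *if a regular strategy has error $\gamma$, then $\mathrm{PoC}\le1+\gamma$;*

(ii) *some strategy has error $O(m(\mathrm{PoC}-1))$, with a constant that depends only on the fleet.*

The proof is in Appendix C.

### D. Proofs of Theorems 1–3

Propositions 2 and 3 turn any program into a simplex with
$$c\,(18M)^{-n-4}\,V^+\ \le\ \mathrm{PoC}-1\ \le\ V^+,\tag{3}$$
where $c>0$ depends only on the fleet.

For a language in NEXP, apply Proposition 1(i) with $n$ a suitable polynomial in the length of the word. By (3), $\mathrm{PoC}>1$ exactly when the word is in the language. Membership in coNEXP is Theorem 4 below. This proves Theorem 1.

For Theorem 2, use a machine that accepts at once. A positive rational number at most $2^{-2^n}$ has a denominator of at least $2^n$ bits. The number $J^*$ is fixed, and the optimal value of a linear program has length polynomial in that of the program [18, Chapter 10]. The size bound follows.

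The first claim of Theorem 3 follows from (3) and Proposition 1(ii). For a SAT instance of length $k$, there are $n=O(\log k)$ coins. The gap in (3) is then at least $k^{-O(\log k)}$, which gives the second claim. ∎

## V. Upper Bounds and Special Cases

### A. Two Batteries

**Theorem 4.** *With the fleet as part of the input, deciding whether $\mathrm{PoC}=1$ is in coNEXP. For $N=2$ it is in coNP.*

The proof is in Appendix D. Since $\mathrm{coNP}\ne\mathrm{coNEXP}$, Theorem 1 cannot hold with two batteries.

### B. Fixed Accuracy

**Theorem 5.** *For any fleet and any integer $w\ge1$, there is a linear program whose value $J_w$ satisfies*
$$J_w\le J^{**}\le\Big(1+\frac{2\max_i\tau_i}{w}\Big)J_w.$$
*It can be built and solved in time polynomial in the input length, multiplied by a function of $N$ and $w$.*

The proof is in Appendix E.

**Remark 1.** The ratio $J_w/J^*$ is a computable lower bound on PoC, of the kind sought in [1]. For a fixed fleet, Theorem 5 is a polynomial-time approximation scheme. Its dependence on $w$ is severe. By Theorem 3, that dependence cannot be polynomial unless SAT has a quasi-polynomial algorithm.

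## VI. Conclusion

This paper determined the complexity of deciding whether causality raises the cost of procuring lossless, half-charged batteries. The problem is in coNP for two batteries. It is coNEXP-complete for each separated fleet of three, even when the demand set is a simplex. Efficient exact methods for these fleets must therefore restrict the demand set further or limit the horizon. Fixed accuracy remains tractable for every fixed fleet. We have not determined the exact complexity for two batteries, or the best dependence on accuracy in Theorem 5.

## Appendix

### A: Proof of Proposition 1

**Coding the machine.** We may assume that the machine has one tape and can remain in its single accepting state forever. Number the states and the symbols from 0, with 0 the blank. Fix an integer $\beta\ge2$ that is at least the number of states and at least twice the number of symbols.

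Code state $j$ by $j/\beta$, and a half tape $(a_1,a_2,\dots)$ by $\sum_i2a_i\beta^{-i}\in[0,1)$. The first symbol is $a$ exactly when the code lies in $[2a/\beta,(2a+1)/\beta]$. A configuration is then a point of $[0,1]^3$. Its entries code the state, the tape left of the head read leftward, and the tape from the head onward.

A *rule* $q$ is a transition together with a choice of the symbol left of the head. It determines a box $G_q$, which fixes the state and the two first symbols. It also determines an affine map $F_q$, which pushes and pops symbols and has Lipschitz constant at most $\beta$. A configuration $c$ to which $q$ applies lies in $G_q$ and has successor $F_q(c)$. Every other configuration is at distance at least $1/\beta$ from $G_q$.

We add a clock coordinate $u$. For $z=(c,u)$ and $z'=(c',u')$ in $[0,1]^4$, put
$$\mathrm{err}(z,z')=\min_q\max\{\mathrm{dist}(c,G_q),\ \|c'-F_q(c)\|,\ |u'-u/\beta|\}.$$
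This is a minimum of maxima of a fixed number of affine functions. It takes values in $[0,\Lambda]$ for some constant $\Lambda$.

Let $L=2^n$. Consider sequences $z_0,\dots,z_L$ in $[0,1]^4$ in which $c_0$ is the initial configuration, $u_0=1$, and the first entry of $c_L$ codes the accepting state. Define
$$\Psi=u_L-3\beta\sum_{t<L}\mathrm{err}(z_t,z_{t+1}),\qquad \eta=\max_{t<L}\mathrm{err}(z_t,z_{t+1}).$$
Since $u_{t+1}\le u_t/\beta+\eta$, we have $u_L\le\beta^{-L}+2\eta$. Hence $\Psi\le\beta^{-L}$, and an accepting run attains this bound.

Suppose that no run accepts within $L$ steps. Let $\delta_t$ be the distance from $c_t$ to the configurations reachable in exactly $t$ steps, truncated at 1. We claim that
$$\delta_{t+1}\le\beta(\delta_t+\eta).$$
This is clear if $\delta_t+\eta\ge1/\beta$. Otherwise, let $c^*$ be a nearest reachable configuration, and let $q$ attain $\mathrm{err}(z_t,z_{t+1})$. Then $\mathrm{dist}(c^*,G_q)<1/\beta$, so $q$ applies to $c^*$. Its successor is within $\beta\delta_t+\eta$ of $c_{t+1}$, which proves the claim.

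It follows that $1/\beta\le\delta_L\le2\eta\beta^L$. Thus $u_L\le(2\beta+2)\eta\le3\beta\eta$, and $\Psi\le0$.

**Bisection.** The variables of the program are the three free entries of $z_L$, followed by $m_1,b_1,\dots,m_n,b_n$. Here $m_j\in[0,1]^4$, and the $b_j$ are the coins. A strategy chooses $m_j$ as a function of $b_1,\dots,b_{j-1}$. Call its choice $z_{t'}$, where $t'$ has the $n$-digit binary expansion $b_1\cdots b_{j-1}10\cdots0$. This identifies strategies with the sequences above.

Let $t$ have expansion $b_1\cdots b_n$. Then $z_t=m_j$, where $j$ is the position of the last 1, or $z_t=z_0$ if there is none. Likewise $z_{t+1}=m_j$, where $j$ is the position of the last 0, or $z_{t+1}=z_L$ if there is none.

These positions depend only on the *ending* of $b$: its final run of equal bits, together with the preceding bit if there is one. There are $2n$ endings. For an ending $B$, let $(z_B,z_B')$ be the corresponding pair of variables. Let $D_B(b)$ be the affine function that counts the disagreements of $b$ with $B$. Take the payoff
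$$u_L-3\beta L\,\min_B\big[\mathrm{err}(z_B,z_B')+\Lambda D_B(b)\big].$$
This is a maximum of minima of $O(n)$ affine functions in total. For binary $b$, it equals $u_L-3\beta L\,\mathrm{err}(z_t,z_{t+1})$. Its expectation is therefore $\Psi$. Dividing by a suitable positive integer normalizes the coefficients and proves (i).

**Quantified formulas.** Repeat clauses until their number is a power of two. Take the variables in quantifier order, with the universal ones as coins. Append coins $b$ that select a clause. Let $D_C(b)$ count the disagreements of $b$ with the index of clause $C$. Read each literal as $\xi_j$ or $1-\xi_j$, and take the payoff
$$2^{-n-1}+\max_{C}\ \max_{\lambda\in C}\ [\lambda(\xi)-1-D_C(b)].$$
The maximum is never positive. If the formula is true, the player can always make it zero.

If the formula is false, take any strategy and round its choices to the nearest bit. Some outcome of the coins selects a clause that the rounded assignment falsifies. At that outcome the maximum is at most $-1/2$, so the expected payoff is at most zero. Dividing by $2n+3\le2^{n+2}$ normalizes the coefficients and proves (ii). ∎

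### B: Proof of Proposition 2

We first build an unscaled game.

**The polytope.** Let $\zeta=(\xi,h)\in\mathbb R^{d+Q}$. Write $g(\zeta)\le0$ for the $M$ inequalities
$$\xi_j-1\le0,\qquad h_q-3-\ell_{ql}(\xi)\le0.$$
Let $D\subset\mathbb R^{d+Q}$ and $D'\subset\mathbb R^M$ be the simplices of nonnegative vectors with sum at most $4M$. In coordinates $(\kappa,\mu,\zeta)$, define
$$\Omega=\mathrm{conv}\Big(\{(1,0,0)\}\cup\{(0,\ g(\zeta)+z,\ \zeta):\zeta\in D,\ z\in D'\}\Big).$$
We list the *apex* $(1,0,0)$ and the $O(M^2)$ points that come from pairs of vertices of $D$ and $D'$.

Put $U=12M$. The listed points satisfy
$$\zeta\in D,\qquad g(\zeta)\le\mu,\qquad\|\mu\|\le(1-\kappa)U,\tag{4}$$
and hence so do all points of $\Omega$. If $\zeta\ge0$ and $g(\zeta)\le0$, then all entries of $\zeta$ and $-g(\zeta)$ lie in $[0,4]$. In that case $(0,0,\zeta)\in\Omega$.

**The rounds.** Let $n_j$ count the coins with index greater than $j$. Put
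$$w_j=2^{n_j},\qquad a_j=2(U+6)^{n_j},\qquad c_j=(U+4)a_j,\qquad Y=c_0.$$
Start from $y^0=(Y,0)$. To *announce* a quantity $z$ means to test $y_1\ge z-2Y$, which reveals $z$. The rounds are as follows.

1. There are $M$ trim rounds that announce the entries of $\mu$.
2. One trim round tests $y_1\le3w_0\kappa+(1-\kappa)Y$.
3. For $j=1,\dots,d$, a pool round announces $\xi_j$. If $\xi_j$ is a coin, two trim rounds follow. They test $y_1\le c_j\xi_j$ and $y_2\le c_j(1-\xi_j)$, in this order.
4. A pool round tests $y_2\ge0$. Then $Q$ trim rounds test $y_1\ge h_q$ for $q\in[Q]$.

The thresholds are affine on $\Omega$. Let $P$ be the image of $\Omega$ under the map that lists them.

**Proof of (b).** The operator does nothing in Step 1, after which it knows $\delta=\|\mu\|\le U$. Put $\hat\xi_j=\min(\xi_j,1)$. By (4), $\hat\xi\in[0,1]^d$ and $\|\xi-\hat\xi\|\le\delta$. Define
$$R_j=w_j\big(3+V_j(\hat\xi_1,\dots,\hat\xi_j)\big)\in[2w_j,4w_j].$$
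After the rounds for variable $j$, the operator will have
$$y_1+y_2\ge R_j+a_j\delta.\tag{5}$$

In Step 2 it trims $y_1$ to $R_0+a_0\delta\le Y$, which gives (5) for $j=0$. The threshold of that round is at least $3w_0+(1-\kappa)Ua_0\ge3w_0+a_0\delta$. The test is therefore violated by at most $w_0V^+$, and it holds exactly when $\kappa=0$.

If $\xi_j$ is not a coin, the operator does nothing. Then (5) persists, because $R_{j-1}\ge R_j$ and $a_{j-1}=a_j$.

If $\xi_j$ is a coin, write $R(z)$ for $R_j$ with last argument $z$. The operator pools to
$$y_1=R(1)+(a_j+c_j)\delta,\qquad y_2=R(0)+a_j\delta.$$
This is allowed, since $R_{j-1}=R(0)+R(1)$ and $a_{j-1}=2a_j+c_j$. It then learns $\xi_j$ and trims each account only as far as its test requires. The remaining total is
$$\min\{y_1+y_2,\ \ y_1+c_j(1-\xi_j),\ \ y_2+c_j\xi_j,\ \ c_j\}.$$
The first and last terms are at least $4w_j+a_j\delta$. The second is at least $R(1)+c_j(1-\hat\xi_j)+a_j\delta$, and the third is at least $R(0)+c_j\hat\xi_j+a_j\delta$. As $R$ is $w_j$-Lipschitz and $w_j\le c_j$, all four are at least $R(\hat\xi_j)+a_j\delta$. This proves (5).

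In Step 4 the operator pools to $(R_d+2\delta,0)$ and stays there. By (4),
$$h_q\le3+\min_l\ell_{ql}(\xi)+\delta\le R_d+2\delta,$$
so the last tests hold. All balances used lie in $[-Y,Y]$, so the announcement tests hold too.

**Proof of (a).** At listed points with $\kappa=0$, the strategy above has no error. At the apex, the operator trims to $(0,0)$ and stays there.

**Proof of (c).** Take a strategy with error $\gamma$, and let $\mu=0$. The balances of Step 2 are chosen before $\kappa$ is revealed, and the apex is still possible. Their total $B_0$ therefore satisfies
$$B_0\le3w_0+(M+2)\gamma.\tag{6}$$

Now let $\kappa=0$ and $\xi\in[0,1]^d$, and put $h_q=3+\min_l\ell_{ql}(\xi)$. All these points lie in $\Omega$. Let $B_j(\xi_1,\dots,\xi_j)$ be the total after the rounds for variable $j$. Step 4 gives $B_d\ge3+V_d-(Q+3)\gamma$.

If $\xi_j$ is not a coin, then $B_{j-1}\ge B_j-\gamma$ for every value of $\xi_j$. If it is a coin, let $(y_1,y_2)$ be the pooled balances, which do not depend on $\xi_j$. The two trim rounds give
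$$B_j(\cdot,1)\le y_1+3\gamma,\qquad B_j(\cdot,0)\le y_2+4\gamma.$$
Hence $B_{j-1}\ge B_j(\cdot,0)+B_j(\cdot,1)-8\gamma$. Backward induction yields
$$B_j\ge w_j\big(3+V_j-(Q+3+8(d-j))\gamma\big).$$
Taking $j=0$ and using (6), we obtain $V\le(Q+8d+M+5)\gamma\le14M\gamma$.

**Scaling.** Subtract $y^0$ from the balances and the corresponding thresholds, and divide by $4Y$. Then $P\subseteq[-1,1]^m$, and the plays constructed above are regular. The error in (b) becomes $w_0V^+/(4Y)\le V^+$. The bound in (c) becomes $V\le56MY\gamma\le(18M)^{n+3}\gamma$. ∎

### C: Proof of Proposition 3

Constants in $O(\cdot)$ depend only on the fleet. Let $\rho=r_1+r_2+r_3$. Let $\varepsilon=\varepsilon_0/m$, where $\varepsilon_0\le H_1$ is a small positive rational constant chosen below.

**The signals.** Divide time into blocks $0,1,\dots,m$, each of $L=2p_2\ge6$ periods. The *carrier* $v_{m+1}$ is the signal $(-\rho,\rho,-\rho,\rho,\dots)$.

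Put $\chi_k=1$ if $i_k=1$, and $\chi_k=-1$ if $i_k=2$. The *modulation* $f(\omega)$ is zero except in the following periods of each block $k\ge1$.

| Period | Value of $f(\omega)$ |
|---|---|
| 1 | $4\varepsilon$, if round $k$ is a pool round |
| 2 | $-4\varepsilon$, if round $k$ is a trim round |
| 4 | $-\varepsilon(1+\chi_k\omega_k)$ |
| $L$ | $-\varepsilon(1-\chi_k\omega_k)$ |

Every nonzero entry opposes the carrier. *Checkpoint $k$* is the end of period 2 of block $k$. The sum $Z_k$ of the modulation up to that time does not depend on $\omega$. Let $q_k$ count the pool rounds among the first $k$. We identify the battery states at checkpoint $k$ with balances through
$$x_1=\varepsilon(y_1^k+2q_k),\qquad x_3=\varepsilon(y_2^k+2q_k),\qquad x_2=Z_k-x_1-x_3.\tag{7}$$

For $k\in[m]$, we define an *audit* signal $v_k$. Write $i=i_k$, $p=p_i$ and $\lambda=\sigma_k\chi_k$. The audit follows the carrier up to checkpoint $k$. It then equals $\lambda\,\mathbf 1\cdot u(p)/p$ for $p$ periods, and is zero afterward. In period 4 of block $k$, we add to it the offset
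$$o_k=\begin{cases}\varepsilon-2\varepsilon q_k,&i=1,\\ \varepsilon+2\varepsilon q_k-Z_k,&i=2.\end{cases}$$
The $p$ audit periods include period 4 and exclude period $L$. For the state $x$ at checkpoint $k$, put
$$\Delta_k=\sum_{l\le i}x_l+o_k-\varepsilon(1+\chi_k\omega_k).$$
Substituting (7) gives, for both values of $i$,
$$\lambda\Delta_k=\varepsilon\sigma_k(y_i^k-\omega_k).\tag{8}$$

The *calibration* signal $v_0$ equals $\mathbf 1\cdot(u(t)-u(t-1))$ in periods $t\le p_2$, and is zero afterward.

Let $E_0=\mathrm{conv}\{v_0,\dots,v_{m+1}\}+f(P)$. This is the convex hull of the points $v_k+f(\omega)$ with $\omega$ listed. Let $K$ be their number. Append $K$ periods, and extend the $j$th point by $\varepsilon$ times the $j$th unit vector. The extended points are affinely independent. Their convex hull is the simplex $E$, and its projection onto the original periods is $E_0$.

**Schedules for one play.** Take $\omega\in P$ and a regular play with error $\gamma$. We construct a schedule for each signal $v_k+f(\omega)$.

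*Carrier.* Battery $l$ alternates between $-r_l$ and $r_l$, and also takes a share of the modulation. Write $(z_1,z_2)=y^k-y^{k-1}$. In period 1 of a pool round, or period 2 of a trim round, the shares of batteries 1, 2, 3 are
$$\text{pool: }\varepsilon(2+z_1,\ -z_1-z_2,\ 2+z_2),\qquad\text{trim: }\varepsilon(z_1,\ -4-z_1-z_2,\ z_2).$$
Battery 2 takes the modulation in periods 4 and $L$. By regularity, every nonzero share opposes the carrier and has size at most $4\varepsilon$. The states satisfy (7) at the checkpoints. At all times, state $l$ is within $O(m\varepsilon)$ of $0$ or $-r_l$, and $r_l<H_l$.

*Audit.* Follow the carrier schedule up to checkpoint $k$. In each audit period, battery $l$ takes $\lambda u_l(p)/p$. In period 4, a remainder $o_k-\varepsilon(1+\chi_k\omega_k)$ is left. If $i=2$, give $-x_2$ of it to battery 2. Give the rest to battery 1. After the audit periods, battery 3 takes the whole signal.

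During the audit, each battery $l\le i$ runs at a rate within $O(m\varepsilon)$ of $H_l/p\in(0,r_l)$. It therefore moves monotonically when $\varepsilon_0$ is small. Battery 1 ends at $\lambda H_1+\Delta_k$. If $i=2$, battery 2 ends at $\lambda H_2$. Each battery $l>i$ runs at exactly its rate limit. Its state has absolute value at most $pr_l+O(m\varepsilon)$ from then on, and $pr_l<H_l$.

*Calibration.* Battery $l$ takes $u_l(t)-u_l(t-1)$ for $t\le p_2$. Afterward, battery 3 takes the whole signal. Its state stays within $O(m\varepsilon)$ of $p_2r_3<H_3$.

Since $m\varepsilon=\varepsilon_0$, we can fix $\varepsilon_0$ so small that all these strict inequalities absorb the $O(m\varepsilon)$ terms. We also leave room for battery 3 to take the appended periods, whose total is $\varepsilon$. The only limit that can then be exceeded is the capacity of battery 1 at the end of an audit. By (8), the excess is at most $\varepsilon\gamma$. All the schedules are therefore feasible for $\alpha=(1+\gamma,1,1)$.

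**The oracle cost.** By (a), the mix $\mathbf 1$ covers every vertex of $E$, and so it covers $E$. Conversely, block 0 has no modulation. Any mix that covers $E$ must absorb the first $t$ samples of $v_0$, so
$$(\alpha-\mathbf 1)\cdot u(t)\ge0,\qquad t\in\{1,p_1,p_2\}.$$
The quantity $\pi\cdot(\alpha-\mathbf 1)$ is a positive combination of the three left sides. Hence $J^*=\pi\cdot\mathbf 1$. The three vectors $u(t)$ are independent, so every covering mix also satisfies
$$\|\alpha-\mathbf 1\|=O(\pi\cdot\alpha-J^*).\tag{9}$$

**Proof of (i).** A signal in $E_0$ has the form $\sum_k\nu_kv_k+f(\omega)$, where $\nu$ is a probability vector. It can be decoded as it arrives. The first sample determines $\nu_0$.

Suppose that $\nu_0,\dots,\nu_{k-1}$ are known. In period 3 of block $k$, the modulation is zero and every $v_j$ with $j>k$ equals the carrier. The audit $v_k$ differs from the carrier, because $\mathbf 1\cdot u(p)/p<\rho$. This sample therefore determines $\nu_k$. Period 4 then determines $\omega_k$.

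Run the regular strategy on $\omega$, and average the $m+2$ schedules with weights $\nu_k$. Each schedule uses $\omega_k$ only from period 4 of block $k$ onward. At any time, the schedules whose weights are still unknown coincide, and their total weight is known. The average is therefore causal, and it is feasible by convexity. Battery 3 takes the appended periods. Thus $J^{**}\le(1+\gamma)J^*$.

**Proof of (ii).** Let $\theta=\mathrm{PoC}-1$, and take an optimal causal mix and policy. By (9), each rate and capacity limit exceeds that of the unit battery by at most $O(\theta)$. By causality, the policy restricts to $E_0$. Run it on $v_{m+1}+f(\omega)$, and define $y^k$ by (7). Then $y^k$ depends only on $\omega_1,\dots,\omega_{k-1}$, so this defines a strategy.

In each period, write the input of battery $l$ as $\pm r_l+z_l$, with the sign of the carrier. The $z_l$ sum to the modulation. There are three cases.

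- In a charging period, the rate limits give $z_l\le O(\theta)$ for every $l$.
- In a discharging period without modulation, they give $z_l\ge-O(\theta)$. The sum is zero, so again $z_l\le O(\theta)$.
- In period 1 of a pool round, $z_2\ge-O(\theta)$ gives $z_1+z_3\le4\varepsilon+O(\theta)$.

Sum these bounds between consecutive checkpoints, counting time 0 as checkpoint 0. There are at most $L+2$ periods, and the terms $\pm r_l$ cancel. By (7), constraint (1) holds up to $O(\theta/\varepsilon)$.

The signal $v_k+f(\omega)$ has the same history up to checkpoint $k$, so the policy must serve it from the same state. During the audit, each battery $l>i$ moves by at most $pr_l+O(\theta)$. The final states $x'$ of the remaining batteries therefore satisfy
$$\lambda\sum_{l\le i}x_l'\ \ge\ \sum_{l\le i}H_l+\lambda\Delta_k-O(\theta).$$
Their capacity limits force $\lambda\Delta_k\le O(\theta)$. By (8), test (2) holds up to $O(\theta/\varepsilon)$. The strategy thus has error $O(m\theta)$. ∎

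### D: Proof of Theorem 4

Fix a window $[t_0,t_1]$ and a set $F\subseteq E$ of signals that agree up to time $t_0$. Let $\Sigma(F,\alpha)$ be the following system in the states $x^t(e)\in\mathbb R^N$, for $e\in F$ and $t_0\le t\le t_1$:

- $|x_i^t(e)|\le\alpha_iH_i$ and $\sum_ix_i^t(e)=e^1+\dots+e^t$;
- $|x_i^t(e)-x_i^{t-1}(e)|\le\alpha_ir_i$ for $t>t_0$;
- $x^t(e)=x^t(e')$ whenever $e$ and $e'$ agree up to time $t$;
- $x^0(e)=0$, if $t_0=0$.

A mix covers $E$ causally exactly when $\Sigma(E,\alpha)$ is solvable on $[0,T]$.

We use Helly's theorem in the following form. If a family of compact convex sets in a $k$-dimensional affine space has empty intersection, then so does a subfamily of at most $k+1$ sets.

**Lemma 1.** *If $\Sigma(F,\alpha)$ is unsolvable, then so is $\Sigma(F',\alpha)$ for some $F'\subseteq F$ with $|F'|\le N^{t_1-t_0+1}$. If $N=2$, one can take $|F'|\le2$.*

*Proof.* Let $G$ be a nonempty set of signals that agree up to time $t$. Let $W_t(G)$ be the set of states at time $t$ from which $G$ can be served causally until $t_1$. Put $R=\prod_i[-\alpha_ir_i,\alpha_ir_i]$.

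For $t<t_1$, the set $W_t(G)$ consists of the states that satisfy the capacity and sum constraints and lie in $W_{t+1}(G')+R$ for every class $G'\subseteq G$ of signals with a common next sample. By induction it is compact and convex. It lies in a hyperplane, and it shrinks as $G$ grows.

We claim that $W_t(G)$ is the intersection of the sets $W_t(G'')$ over nonempty $G''\subseteq G$ with $|G''|\le N^{t_1-t}$. This is clear for $t=t_1$. Suppose that $x\notin W_t(G)$ satisfies the capacity and sum constraints. Then $x+R$ misses some $W_{t+1}(G')$. By induction and Helly's theorem in dimension $N-1$, it misses the intersection of $N$ sets $W_{t+1}(G_j)$, with $G_j\subseteq G'$ and $|G_j|\le N^{t_1-t-1}$. The union of the $G_j$ excludes $x$, which proves the claim.

The first assertion follows at once if $t_0=0$. Otherwise it follows from one more use of Helly's theorem.

For $N=2$, take this finite subset and eliminate $x_2$. There is one variable at each node of the tree of histories. Each constraint bounds a variable or a difference along an edge. Adjoin a ground node of value zero to express the bounds as differences. An unsolvable system of difference constraints contains a simple negative cycle. Apart from the ground node, its nodes form a path in the tree. Two signals suffice to cover such a path. ∎

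For finite $F$, the mixes that make $\Sigma(F,\alpha)$ solvable form a polyhedron. By Lemma 1, the mixes that cover $E$ causally form a closed convex set. This set is nonempty and $\pi>0$, so $J^{**}$ is attained.

Suppose that $J^{**}>J^*$. Apply Lemma 1 on $[0,T]$, and then Helly's theorem within the compact set $\{\alpha\ge0:\pi\cdot\alpha\le J^*\}$. We obtain $F\subseteq E$ for which the linear system
$$\Sigma(F,\alpha),\qquad\alpha\ge0,\qquad\pi\cdot\alpha\le J^*\tag{10}$$
has no solution $(x,\alpha)$. Here $|F|\le(N+1)N^{T+1}$, and $|F|\le6$ if $N=2$.

It remains to bound the lengths of the signals. Regard $F$ as a tuple. Fix its *branching pattern*, which records the pairs that agree up to each time. Then (10) reads $Az\le b(F)$, where $A$ is a fixed rational matrix and $b$ is affine. By Farkas' lemma, some extreme ray $y$ of $\{y\ge0:A^\top y=0\}$ has $y\cdot b(F)<0$. We can scale $y$ to have length polynomial in that of $A$.

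Minimize $y\cdot b$ over tuples of signals in $E$ that agree as the pattern prescribes. This is a linear program in their convex weights. It has an optimal solution of length polynomial in $|F|$ and the input length. For this tuple, (10) is still unsolvable, since further agreements only add constraints.

A nondeterministic algorithm guesses the weights and checks by linear programming that (10) is unsolvable. Any successful guess proves $J^{**}>J^*$. The running time is exponential in general, and polynomial for $N=2$. ∎

### E: Proof of Theorem 5

Consider the windows $[jw,\min(T,(j+2)w)]$ for integers $j\ge0$ with $jw\le T$. Call $\alpha\ge0$ *locally feasible* if, in every window, $\Sigma(F,\alpha)$ is solvable for every class $F\subseteq E$ of signals with a common history up to time $jw$. Let $J_w$ be the least cost of such a mix. Every causal cover is locally feasible, so $J_w\le J^{**}$.

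Conversely, take a locally feasible mix, with solutions $x_{(j)}$ in the respective windows. Use $x_{(0)}$ up to time $w$. For $j\ge1$ and $jw\le t\le\min(T,(j+1)w)$, use
$$x^t=(1-\lambda)x^t_{(j-1)}+\lambda x^t_{(j)},\qquad\lambda=(t-jw)/w.$$
The definitions agree at common endpoints. These states are causal, have the correct sum, and respect the capacities. Each increment of battery $i$ is a convex combination of two feasible increments, plus a term of size at most $2\alpha_iH_i/w$. Hence the mix $(1+2\max_i\tau_i/w)\alpha$ covers $E$ causally.

To compute $J_w$, Lemma 1 lets us consider only tuples of at most $N^{2w+1}$ signals. Fix a window and a branching pattern within it. The system then reads $Ax\le B\alpha+b(F)$. The matrix $A$ has entries in $\{0,\pm1\}$ and size bounded in terms of $N$ and $w$.

By Farkas' lemma, the system is solvable for all tuples with the prescribed agreements exactly when
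$$y\cdot B\alpha+\min_F\,y\cdot b(F)\ge0$$
for every extreme ray $y$ of $\{y\ge0:A^\top y=0\}$. Tuples with further agreements impose only necessary conditions, so including them is harmless.

Each minimum is a polynomial-size linear program. The numbers of patterns and rays are bounded in terms of $N$ and $w$, and there are at most $T+1$ windows. Minimizing $\pi\cdot\alpha$ over $\alpha\ge0$ subject to these inequalities gives $J_w$ within the stated time. ∎
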